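\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mbZ}{\mathbf{Z}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbw}{\mathbf{w}}
\newcommand{\mbh}{\mathbf{h}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\title{Identifiability from Independent Support:\\ A Corner Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation has independent support when the values available to
each coordinate do not depend on the other coordinates. Wang and
Jordan showed that, under four assumptions, two such representations
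agree up to a permutation and coordinate-wise bijections. In this
paper, we give a short proof of their theorem that examines a single
corner of the support. If one latent coordinate influenced two
coordinates of the other representation, then reaching this corner
would require it to be at both ends of its range at once. The proof
needs nothing deeper than the intermediate value theorem. It does not
use differentiability or the fourth assumption, and it covers
degenerate supports. A separate short argument, based on invariance of
domain, shows that the first two assumptions alone also suffice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A representation $\mbZ=f(\mbX)\in\R^d$ describes a high-dimensional
observation $\mbX$ through a few features. For a collection of animal
photographs, the features might be the size of the animal and the
brightness of the scene. Many representations carry the same
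information: one could equally well record the sum and the difference
of size and brightness. Disentanglement asks for a principle that
prefers the first description to the second.

\citet{wang2021} propose \emph{independent support} as such a
principle. Size and brightness may be correlated, yet every size can
occur at every brightness, so their joint support is a rectangle. The
joint support of their sum and difference is not an axis-aligned
rectangle. The central guarantee for this principle is an
identifiability theorem \citep[Theorem~11]{wang2021}. It says that if
$\mbZ=\mbh(\mbZ')$, both supports are boxes, and $\mbh$ is suitably
regular, then $\mbh$ can only reorder the coordinates and transform
them one at a time.

The original proof works with conditional supports. It writes the
support of one coordinate given the others as an intersection of $d$
sets, and expresses their endpoints through partial inverses of the
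components of $\mbh$. It then argues that entanglement makes an
endpoint move. A separate non-redundancy assumption is needed to keep
this movement from being hidden by the other sets in the intersection.

In this work, we replace that analysis by the inspection of one point.
Suppose two learned features both respond monotonically to brightness.
After a change of sign, one increases with brightness and the other
decreases. The first is then maximal only in the brightest scenes, and
the second only in the darkest. But if their support is a box, some
scene maximizes both. So each input influences only one output, and
counting completes the proof. Conditional supports, inverse functions,
and the non-redundancy assumption all drop out.

\parhead{Related work.} We know of no proof of the nonlinear theorem
other than the original. The following works are the closest to ours.

\emph{Independent support under affine maps.} Product-shaped supports
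are used for linear source separation in bounded component analysis
\citep{cruces2010}. \citet{ahuja2023} obtain identifiability from
independent support for polynomial decoders. They first reduce to an
affine $\mbh$, and then show that outputs with independent support
must involve disjoint sets of inputs. The idea of deducing this
disjointness from extreme values is theirs, and the linear example of
\citet{wang2021} also looks at an extreme value. Our observation is
that the idea needs only monotonicity, so that it proves the nonlinear
theorem directly.

\emph{Nonlinear identifiability and its limits.} Without restrictions
on $\mbh$, even statistically independent factors are not identifiable
\citep{hyvarinen1999,locatello2019}. \citet{ghosh2022} used a rotation
inside a square to refute the first version of the Wang--Jordan
theorem; we treat the corrected version. For general diffeomorphisms,
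\citet{barin2024} recover quantized factors by matching the walls of
two axis-aligned grids. Our second argument matches the faces of two
boxes in a similar spirit.

\emph{Pairwise independent support.} \citet{roth2023} train
representations with a penalty on the supports of pairs of
coordinates. The corner argument involves two outputs at a time, so it
applies to this weaker requirement as well.

\parhead{This paper.} Section~\ref{sec:setup} recalls the assumptions
of the theorem, and Section~\ref{sec:proof} gives the complete proof.
Section~\ref{sec:assumptions} asks which assumptions can be removed;
the proof in Section~\ref{sec:proof} does not depend on it.
Section~\ref{sec:discussion} concludes.

\section{Identifiability of Representations with Independent Support}

We first isolate the one structural property of $\mbh$ that the proof
uses. We then show that this property yields identifiability.

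\subsection{Stating the Assumptions}
\label{sec:setup}

The support of a random vector is the smallest closed set that
contains it with probability one. Consider two boxes
\[
B=\prod_{i=1}^d [a_i,b_i], \qquad B'=\prod_{j=1}^d [a'_j,b'_j],
\qquad a_i\le b_i,\quad a'_j\le b'_j,
\]
and a map $\mbh=(h_1,\ldots,h_d)$ defined on $B'$. We call the
coordinates of $B'$ \emph{inputs} and those of $B$ \emph{outputs}. A
coordinate is \emph{free} if its interval has positive length. Write
$B'_{-j}$ for $B'$ with its $j$th factor removed. An
\emph{$(i,j)$-section} is a function $t\mapsto h_i(t,\mbw)$ on
$[a'_j,b'_j]$, where $t$ occupies position $j$ and $\mbw\in B'_{-j}$
is fixed.

\parhead{The assumptions of Wang and Jordan.} Their theorem concerns
two representations, $\mbZ=f(\mbX)$ and $\mbZ'=f'(\mbX)$, under the
following conditions.
\begin{enumerate}
\item[(A1)] $\supp(\mbZ)=B$ and $\supp(\mbZ')=B'$.
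\item[(A2)] The maps $f,f'$ are differentiable, and $f=\mbh\circ f'$
for a differentiable bijection $\mbh$ of $\R^d$. Whether $h_i$ depends
on input $j$ is unaffected by the other inputs. Formally, on $B'$,
\begin{equation}
\label{eq:pattern}
\mathbb{I}\{\partial h_i(\mbz)/\partial z_j=0\}
\text{ does not depend on } \mbz_{-j}, \qquad\text{for all } i,j.
\end{equation}
\item[(A3)] Each $h_i$ is invertible in each of its arguments when the
others are held fixed in the support.
\item[(A4)] The constraints $h_i(\mbz)\in[a_i,b_i]$ satisfy a
non-redundancy condition. (We never use this condition, so we omit its
form.)
\end{enumerate}

Assumption (A3) can be read in two ways. Taken literally, it makes
every section injective, which excludes even the identity map of a
square. The natural reading applies it only to the arguments on which
$h_i$ depends, so that every \emph{nonconstant} section is injective.
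The next definition covers both.

\begin{defn}[Sectional monotonicity]
\label{defn:monotone}
A continuous map $\mbh:B'\to\R^d$ is sectionally monotone if, for each
pair $(i,j)$, the $(i,j)$-sections are all constant or all injective.
Input $j$ \emph{drives} output $i$ if $j$ is free and these sections
are injective.
\end{defn}

Under either reading, (A2) and (A3) make $\mbh$ sectionally monotone.
Indeed, if one $(i,j)$-section is constant, then all of them are, by
\eqref{eq:pattern} and the mean value theorem. If none is constant,
then all are injective by (A3).

\subsection{Proving Identifiability from One Corner}
\label{sec:proof}

The following statement therefore contains Theorem~11 of
\citet{wang2021}. It has the same conclusion and weaker hypotheses.

\begin{thm}[Independent support $\Rightarrow$ Identifiability]
\label{thm:main}
Let $\mbZ=\mbh(\mbZ')$ with $\supp(\mbZ)=B$ and $\supp(\mbZ')=B'$.
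Suppose $\mbh$ is injective and sectionally monotone on $B'$. Then
there are a permutation $\pi$ of $\{1,\ldots,d\}$ and continuous
bijections $q_j:[a'_j,b'_j]\to[a_{\pi(j)},b_{\pi(j)}]$ such that
\[
Z_{\pi(j)}=q_j(Z'_j), \qquad j=1,\ldots,d.
\]
\end{thm}

\begin{proof}
The compact set $\mbh(B')$ contains $\mbZ$ with probability one. By
continuity, every neighborhood of each of its points has positive
probability. Hence
\begin{equation}
\label{eq:onto}
\mbh(B')=\supp(\mbZ)=B.
\end{equation}

\emph{Step 1: No input drives two outputs.} Suppose $j$ drives $i$.
The $(i,j)$-sections are continuous and injective, hence strictly
monotone. They all have the same direction, because
$h_i(b'_j,\mbw)-h_i(a'_j,\mbw)$ is continuous and never zero on the
connected set $B'_{-j}$.

Suppose $j$ also drives $k\ne i$. Negating an output preserves the
hypotheses, so we may assume that $h_i$ is strictly increasing in
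$z_j$ and $h_k$ is strictly decreasing in $z_j$. By \eqref{eq:onto},
some $\mbz\in B'$ is mapped to the corner $(b_1,\ldots,b_d)$. This
point maximizes $h_i$, so $z_j=b'_j$. It also maximizes $h_k$, so
$z_j=a'_j$. This contradicts $a'_j<b'_j$.

\emph{Step 2: Matching inputs with outputs.} As $\mbh$ is injective,
each free input $j$ drives some output $\pi(j)$, which is unique by
Step~1. Output $i$ is driven by some input exactly when $h_i$ is
nonconstant, that is, when $i$ is free. So $\pi$ maps the free inputs
onto the free outputs. If all $d$ outputs are free, then $\pi$ is a
permutation by counting.

If $B$ is degenerate, we check directly that $\pi$ is one-to-one.
Suppose $\pi(j)=\pi(l)=i$ with $j\ne l$, and consider a rectangle in
$B'$ on which only $z_j$ and $z_l$ vary. The outputs other than $i$
are constant there, so $h_i$ is injective there. But two opposite
corners are joined by two boundary paths that meet only at their ends,
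and on each path $h_i$ takes the average of its two distinct end
values. This is a contradiction. So $\pi$ is one-to-one, and it
extends to a permutation by pairing the non-free coordinates
arbitrarily.

In both cases, no input other than $j$ drives $\pi(j)$. Hence
$h_{\pi(j)}(\mbz)=q_j(z_j)$ on $B'$ for a continuous function $q_j$.
It is injective because $\mbh$ is, and it is onto
$[a_{\pi(j)},b_{\pi(j)}]$ by \eqref{eq:onto}.
\end{proof}

\parhead{A toy example.} Let $\mbZ'$ have support $[0,1]^2$, and set
\[
Z_1=Z'_1+(Z'_2)^3, \qquad Z_2=Z'_1-Z'_2.
\]
The maximum $Z_1=2$ requires $Z'_2=1$, while the maximum $Z_2=1$
requires $Z'_2=0$. Thus the corner $(2,1)$ is missing from the support
of $\mbZ$, and the support is not a box. There is no need to find the
curves that bound it.

\section{The Role of the Assumptions}
\label{sec:assumptions}

Theorem~\ref{thm:main} dispenses with differentiability and with (A4).
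We next show that (A1) can be relaxed, that (A3) is redundant given
(A1) and (A2), and that condition \eqref{eq:pattern} cannot simply be
deleted.

\subsection{Relaxing to Pairwise Independent Support}

Step~1 needs only a common maximizer of two outputs, and it does not
use the injectivity of $\mbh$. This gives a guarantee for the pairwise
criterion of \citet{roth2023}.

\begin{cor}[Pairwise independent support suffices]
\label{cor:pairwise}
Let $\supp(\mbZ')=B'$ and $\mbZ=\mbh(\mbZ')$, where $\mbh$ is
sectionally monotone. Suppose that no $Z_i$ is almost surely constant,
and that $\supp(Z_i,Z_k)=\supp(Z_i)\times\supp(Z_k)$ for all $i\ne k$.
Then the conclusion of Theorem~\ref{thm:main} holds with
$[a_i,b_i]=h_i(B')$.
\end{cor}

\begin{proof}
As in \eqref{eq:onto}, we have $\supp(Z_i)=h_i(B')$ and
$\supp(Z_i,Z_k)=(h_i,h_k)(B')$. So $\pm h_i$ and $\pm h_k$ have a
common maximizer for every choice of signs, and Step~1 shows that no
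input drives two outputs. Each output is nonconstant, so it is driven
by some input. The sets of inputs that drive the $d$ outputs are thus
disjoint and nonempty, and so they are singletons. Each output is
therefore a continuous injective function of its own input.
\end{proof}

\subsection{Removing the Invertibility Assumption}

Theorem~\ref{thm:main} uses condition \eqref{eq:pattern} only for
sections that are constant on their whole interval. Using it on
subintervals as well makes (A3) unnecessary. In particular, the theorem
of Wang and Jordan holds however (A3) and (A4) are interpreted.

\begin{thm}[Identifiability from the first two assumptions]
\label{thm:two}
Assumptions (A1) and (A2) imply the conclusion of
Theorem~\ref{thm:main}. (See Appendix~\ref{sec:two-proof} for the
proof.)
\end{thm}

The intuition is that each face of $B'$ must be sent into a single
face of $B$. Some output is then constant on that face, so it ignores
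$d-1$ of the inputs there. By \eqref{eq:pattern}, it ignores them
everywhere. This use of \eqref{eq:pattern} to pass from the boundary
to the interior comes from \citet{wang2021}. Unlike
Theorem~\ref{thm:main}, this result relies on a tool from topology,
Brouwer's invariance of domain.

\parhead{Why the dependency pattern matters.} Consider
\[
\mbh(z_1,z_2)=\bigl(z_1+\tfrac14\sin(\pi z_1)\sin z_2,\; z_2\bigr).
\]
This is a diffeomorphism of $\R^2$ that maps $[0,1]^2$ onto itself,
and each of its nonconstant sections on the square is injective. Yet
its first output depends on both inputs. The $(1,2)$-sections are
constant for $z_1\in\{0,1\}$ and injective otherwise, so the
dependence disappears where $h_1$ is extreme. Both
Definition~\ref{defn:monotone} and condition \eqref{eq:pattern} rule
out this behavior.

\section{Discussion}
\label{sec:discussion}

We have derived the identifiability of representations with
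independent support from one property of a box: its coordinates can be
pushed to their extremes simultaneously. Two outputs that respond
strictly monotonically to a shared input cannot do this for every
choice of signs. The resulting proof is elementary, needs fewer
assumptions than the original, and extends to pairwise independent
support.

One limitation of the original theorem remains. As \citet{ghosh2022}
point out, its hypotheses constrain the map between two
representations, and it is unclear what they mean for the process that
generates the data. A natural next step is to find classes of decoders
for which this map is always sectionally monotone without being
affine.

\clearpage
\appendix
\textbf{\Large Supplementary Materials}

\section{Proof of Theorem~\ref{thm:two}}
\label{sec:two-proof}

We use invariance of domain \citep[Theorem~2B.3]{hatcher2002}: a
continuous injection from an open subset of $\R^n$ into $\R^n$ has an
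open image.

\begin{proof}
\parhead{Reduction to a cube.} Equation~\eqref{eq:onto} used only (A1)
and continuity. So $\mbh$ is a continuous bijection from the compact
set $B'$ onto $B$, hence a homeomorphism. Delete the non-free
coordinates, and rescale the free ones to $[0,1]$. The two resulting
cubes have the same dimension $n$. Otherwise, $\mbh$ or its inverse
would inject a nonempty open set into a space of lower dimension,
contradicting invariance of domain. The deleted coordinates can
therefore be paired arbitrarily.

The cases $n\le1$ are immediate, so let $\mbh$ be a homeomorphism of
$Q=[0,1]^n$ with $n\ge2$. Invariance of domain, applied to $\mbh$ and
to $\mbh^{-1}$ on the interior of $Q$, gives two facts:
\begin{enumerate}
\item[(a)] no $h_i$ is constant on a box with nonempty interior;
\item[(b)] $\mbh$ maps the boundary of $Q$ into the boundary of $Q$.
\end{enumerate}

\parhead{Flat intervals.} Call an interval $J\subseteq[0,1]$ of
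positive length \emph{$(i,k)$-flat} if some $(i,k)$-section is
constant on $J$. By \eqref{eq:pattern} and the mean value theorem,
every $(i,k)$-section is then constant on $J$.

For each output $i$, we can choose an input $\sigma(i)$ such that no
interval is $(i,\sigma(i))$-flat. If not, there would be an
$(i,k)$-flat interval $J_k$ for every $k$. Changing one coordinate at
a time, we would find $h_i$ constant on $J_1\times\cdots\times J_n$,
contrary to (a).

\parhead{Faces.} Fix an input $j$. By (b), the face
$F=\{\mbz\in Q: z_j=0\}$ is the union of the closed sets
\[
E_i=\{\mbz\in F: h_i(\mbz)\in\{0,1\}\}, \qquad i=1,\ldots,n.
\]
Suppose $E_i$ has nonempty interior in $F$. Then it contains an
$(n-1)$-dimensional box, on which $h_i$ is constant by continuity. The
sides of this box give an $(i,k)$-flat interval for every $k\ne j$,
so $\sigma(i)=j$.

The finitely many sets $E_i$ with $\sigma(i)\ne j$ are therefore
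nowhere dense in $F$, and so is their union. The union of the
remaining sets is closed and dense in $F$, which gives
\[
F=\bigcup_{i:\,\sigma(i)=j}E_i.
\]
As $j$ was arbitrary, $\sigma$ is onto, and hence is a permutation.
Thus $F=E_i$ for $i=\sigma^{-1}(j)$, and $h_i$ is constant on the
connected set $F$. The whole interval $[0,1]$ is then $(i,k)$-flat for
every $k\ne j$, so $h_i(\mbz)=q_j(z_j)$ on $Q$. Each $q_j$ is a
continuous bijection because $\mbh$ is. The conclusion follows with
$\pi=\sigma^{-1}$.
\end{proof}

\end{document}
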